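# Semi-soft Clustering under Unknown Monotone Dropout: The Lineage Graph Decides What Can Be Recovered

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-soft clustering describes a developing cell as a mixture of pure cell types. Dropout and data transformations can pass each gene's expression through an unknown increasing link, so it is unclear whether the mixing proportions mean anything beyond an ordering of cells. We show that the answer depends on the *lineage graph*, whose edges are the transitions that occur. We assume that this graph is connected, that its edges are populated by cells, that the genes have sufficiently varied profiles, and that size factors have been removed. With arbitrary continuous increasing links, the memberships are then identifiable if and only if the graph is neither a single edge nor a star.

We also determine minimax rates for $n$ cells and $p$ genes. Here the number of types is fixed, gene profiles are random, the noise is bounded and independent, the links are bi-Lipschitz, and $p\le n\le p^{O(1)}$. The largest membership error has order $1$ for a single edge, $1/\log n$ for a star, and $\sqrt{\log n/p}$ for every other graph. The last rate cannot be improved even if the links and cluster centers are known. A polynomial-time algorithm attains these rates and recovers the number of types and the graph.

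## 1 Introduction

In the developing cortex, neurons arise from neuroepithelial cells by way of apical and basal progenitors. A tissue sample contains cells at each of these four stages, together with cells caught between consecutive stages. Pseudotime methods put such cells in order (Trapnell et al., 2014). The SOUP algorithm of Zhu et al. (2018) aims for more. It assigns proportions, so that a cell can be called 30% basal progenitor and 70% neuron.

These proportions are defined by a model in which mean expression is linear in the memberships. Measurements need not respect that model. The chance of a dropout depends on the expression level, and counts are usually log-transformed before analysis. Zhu et al. found in simulations that SOUP tolerates expression-dependent dropout, but their theory covers only the linear case. We ask when the proportions survive if each gene is distorted by its own unknown increasing function.

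With two types they do not survive, because any reparametrization of the transition can be absorbed into the distortions. One might expect the same of any lineage, since each transition is only a curve. We prove otherwise. Under the assumptions stated below, a three-stage progression determines the proportions up to a common power, and a four-stage progression determines them exactly. In general, the only obstruction is a cell type that takes part in every transition.

We then turn the proof into an algorithm, LADLE, for Lineage-Aided Decoding of Linked Expression, and give matching lower bounds for bi-Lipschitz distortions. When the obstruction is absent and there are at least as many cells as genes, not knowing the distortions costs only a constant factor. The results are theoretical, and all proofs are in the Supporting Information.

## 2 Method

### 2.1 Background

Let $X\in\mathbb R^{n\times p}$ hold the measurements of $n$ cells on $p$ genes. With $K\ge2$ types, cell $i$ has a membership vector $\theta_i$ in the probability simplex $\Delta_K$, and these vectors are the rows of $\Theta$. The vertices $e_1,\dots,e_K$ represent pure cells. Row $c_g\in\mathbb R^K$ of the center matrix $C$ gives the expression of gene $g$ in each type. Our model is

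$$\mathbb E[X_{ig}\mid\Theta,C]=\mu_g(\theta_i),\qquad \mu_g(\theta):=f_g(\theta\cdot c_g),\tag{1}$$

where the *link* $f_g$ is an unknown increasing function on $[\min_kc_{gk},\max_kc_{gk}]$. Identity links give the mean structure of SOUP.

For an example, take the Poisson model with logistic dropout simulated by Zhu et al., with a common size factor $s$. If $X_{ig}$ records only whether the count is nonzero, then
$$f_g(y)=(1-e^{-sy})\operatorname{logistic}(u_gy+v_g),\qquad u_g\ge0.$$
On bounded ranges, the slope of this link is bounded above and away from zero.

Write $|\cdot|$ for the $\ell_1$ norm and $x_{ab}(t)=(1-t)e_a+te_b$. Let $\mathcal S\subseteq\Delta_K$ be the closed set of states that occur. The *lineage graph* $\mathcal G$ joins types $a$ and $b$ if some $\theta\in\mathcal S$ has $\theta_a\theta_b>0$. We always assume that $\mathcal G$ is connected and that $\mathcal S$ contains the segment $x_{ab}([0,1])$ for each edge. Cells mixing three or more types are allowed but not required. There are three kinds of graphs:

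- a *single edge*, where $K=2$;
- a *star*, where $K\ge3$ and one type, the hub, lies on every edge;
- a *rigid* graph, meaning any other.

A path on three types is a star. A triangle and a path on four types are rigid. Every rigid graph has a *central edge*, both of whose endpoints have degree at least two.

For linear links, identifiability from pure cells follows from Bing et al. (2017) and Mao et al. (2017). Recent estimation results include Qing (2026) and Snider et al. (2026). Model (1) is a noisy post-nonlinear mixture (Taleb & Jutten, 1999), and the closest work is that of Yang et al. (2020) and Lyu & Fu (2021) on its simplex-constrained version. They identify the links from noiseless data that fill the interior of the simplex, under convexity or differentiability conditions. Lyu & Fu also bound a measure of residual nonlinearity at rate $n^{-1/4}$. Their argument takes mixed partial derivatives, which are unavailable on a union of segments. The uniqueness theorem for ordinal scaling in Arias-Castro et al. (2023) likewise assumes a set with nonempty interior. To our knowledge, neither the dependence on the lineage graph nor the resulting rates have been established before.

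Several of our ingredients come from elsewhere. The idea that matched response curves can determine a scale of measurement goes back at least to Levine (1970, 1972). We use expansions in a non-integer base (Rényi, 1957; Parry, 1960). Their tolerance of faulty comparisons, and the possibility of recovering an unknown base from the digits, are known in analog-to-digital conversion (Daubechies et al., 2006; Daubechies & Yılmaz, 2006). Our first step adapts neighborhood smoothing (Zhang et al., 2017), and our last uses the estimating equation behind the Isotron (Kalai & Sastry, 2009).

### 2.2 Identifiability

Call a model $(K,\mathcal S,C,f)$ *admissible* if $\mathcal S$ is as above, the links are continuous and strictly increasing, $\theta\mapsto C\theta$ is injective on $\mathcal S$, and each type has the strictly largest entry in some row of $C$. Two admissible models are *equivalent* if they have the same set of mean profiles, $\mu(\mathcal S)=\mu'(\mathcal S')$. The homeomorphism $\psi=\mu'^{-1}\circ\mu$ then converts the memberships of one model into those of the other.

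Call $C$ *rich* if the following hold for all distinct types $a,b$.

- **(R1)** The rows in which $a$ is strictly lowest and $b$ is strictly highest, together with the all-ones vector, span $\mathbb R^K$.
- **(R2)** In some row, every other type is strictly higher than both $a$ and $b$.
- **(R3)** For each $k\notin\{a,b\}$, some row has $c_{gb}>c_{ga}$ and $r_g\in(0.9,1)$, where

$$r_g=\frac{c_{gk}-c_{ga}}{c_{gb}-c_{ga}}.\tag{2}$$

These are open conditions, and $O(K^3)$ genes can satisfy them.

**Theorem 1 (Identifiability).** *Take an admissible model with rich $C$, and any equivalent admissible model. After relabeling, the two have the same $K$, the same pure states and the same lineage graph. Moreover:*

*(a) If $\mathcal G$ is rigid, then $\psi$ is the identity.*

*(b) If $\mathcal G$ is a star with hub $a$, then for every $\alpha>0$ some equivalent model has $\psi(x_{ak}(t))=x_{ak}(t^\alpha)$ on all edges. For Lebesgue-almost every rich $C$, no other $\psi$ occurs.*

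*(c) If $\mathcal G$ is a single edge, every increasing homeomorphism of the edge occurs.*

### 2.3 LADLE

LADLE has five steps, specified fully in Section S2.

**Find pure cells.** Whatever its link, a gene attains its maximum at a pure state. We smooth the data coarsely and look for cells at which some gene has a sharp peak. This gives $K$ and rough profiles of the types.

**Order the cells.** Averages of approximate marker genes reveal $\mathcal G$ and give a pseudotime $s$ on each edge. The true proportion is $t=\tau_{ab}(s)$ for an unknown increasing function $\tau_{ab}$.

**Match adjacent edges.** If $ab$ and $ak$ are edges and the ratio in (2) lies in $(0,1)$, then

$$\mu_g(x_{ak}(t))=\mu_g(x_{ab}(r_gt)).\tag{3}$$

Pairing cells with equal expression of gene $g$ therefore multiplies the true proportion by $r_g$, whatever the link. A single gene is too noisy for our purposes. We iteratively assemble a large group of genes with nearly equal ratios, without ever estimating a ratio.

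**Calibrate the edges.** Moving from a central edge to a neighboring edge and back contracts the central edge toward one endpoint. The same is possible at the other endpoint. Composing these two contractions in the two possible orders gives, in a suitable affine coordinate,
$$y\mapsto\lambda y\quad\text{and}\quad y\mapsto\lambda y+1,$$
with an unknown $\lambda\in(1/2,1)$. Order comparisons alone produce binary digits satisfying $1=\sum_{j\ge1}\omega_j\lambda^j$. This equation determines $\lambda$, and the digits of any other point then determine its position. A star permits only contractions toward the hub and needs a separate, less accurate calibration.

**Estimate memberships.** The calibrated edges determine the centers of a set of genes, up to scale and shift. Each cell is then located by approximate gradient descent on a strongly convex function.

## 3 Performance Evaluation

### 3.1 Accuracy of LADLE

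For a connected graph $\mathcal G$ and constants $B\ge1$ and $\kappa>0$, let $\mathcal P(\mathcal G,B,\kappa)$ be the class of models satisfying the following.

- **(A1)** The $\theta_i$ are i.i.d. from a law $Q$, and $\theta_{ia}\theta_{ib}=0$ for all distinct nonadjacent $a,b$. For every point $x$ on an edge and every $h\in(0,1]$, $Q\{|\theta-x|\le h\}\ge\kappa h$.
- **(A2)** The rows $c_g$ are i.i.d. and independent of $\Theta$. Their law dominates $\kappa$ times Lebesgue measure on $[0,1]^K$.
- **(A3)** Given $\Theta$ and $C$, the $X_{ig}\in[0,1]$ are independent and satisfy (1). All difference quotients of the links lie in $[1/B,B]$.

The links may depend on $C$, and the noise laws are otherwise arbitrary. Condition (A2) constrains only a fraction $\kappa$ of the genes, so the rest may be uninformative. Put

$$\delta=\sqrt{\frac{\log(np)}{\min(n,p)}},\qquad \mathcal L(\hat\Theta,\Theta)=\min_{\pi}\max_{i\le n}|\hat\theta_i-\pi\theta_i|,$$

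where $\pi$ ranges over permutations of the types.

**Theorem 2 (Upper bounds).** *There are $\delta_0>0$ and $M$, depending only on $(K,B,\kappa)$, with the following property. Suppose (A1)–(A3) hold and $\delta\le\delta_0$. Given only $X$, $B$ and $\kappa$, LADLE runs in time polynomial in $n$ and $p$ for fixed $(K,B,\kappa)$. With probability at least $1-1/(np)$, it recovers $K$ and $\mathcal G$, and*

$$\mathcal L(\hat\Theta,\Theta)\le\begin{cases}M\delta&\text{if }\mathcal G\text{ is rigid},\\ M/\log(1/\delta)&\text{if }\mathcal G\text{ is a star}.\end{cases}$$

Consistency for stars does not contradict Theorem 1(b), because a power $\alpha\ne1$ destroys the bounds on the slopes.

### 3.2 Optimality

Let $\mathcal R=\inf_{\hat\Theta}\sup_{\mathcal P(\mathcal G,B,\kappa)}\mathbb E\,\mathcal L(\hat\Theta,\Theta)$ be the minimax risk.

**Theorem 3 (Lower bounds).** *Let $B\ge10$, $\kappa\le1/(2K^2)$ and $n\ge n_0(K)$. Up to a positive absolute constant, $\mathcal R$ is at least*

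*(a) $\min\{1,\sqrt{\log n/p}\}$ for every $\mathcal G$, even if $Q$, $C$ and the links are known;*

*(b) $1/\log(np)$ for a star;*

*(c) $1$ for a single edge.*

For such $B$ and $\kappa$, large $p$, and $p\le n\le p^{D}$ with $D$ fixed, the three theorems give the following classification.

| Lineage graph | Ambiguity with continuous links | Minimax risk with bi-Lipschitz links |
|---|---|---|
| Single edge | any increasing reparametrization | $\asymp1$ |
| Star | one common power, for almost every $C$ | $\asymp1/\log n$ |
| Rigid | none | $\asymp\sqrt{\log n/p}$ |

The last rate requires only $p\le n$ and $\delta\le\delta_0$.

## 4 Discussion

On a rigid lineage, the numerical value of a soft membership does not rest on a parametric model for dropout or on a particular transformation of the counts. Under our assumptions, the pattern of zero and nonzero counts already determines it at the optimal rate. The results also bear on study design. If the sampled lineage is a star, sampling one more stage beyond a leaf changes the attainable error from logarithmic to polynomial.

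There are limitations. The latent expression must still mix linearly, and unknown cell-specific size factors are not covered. The constants grow quickly with $K$, and we have not tested LADLE on data. We do not determine the optimal rate for rigid graphs when $n\ll p$. Finally, the lower bound for stars uses links that are not uniformly smooth, so stronger assumptions on the links may permit a faster rate there.

# Supporting Information

## S1 Identifiability

### S1.1 Two contractions

For $\ell,m\in(0,1)$, consider the maps $L(t)=\ell t$ and $R(t)=1-m(1-t)$ of $[0,1]$. Put
$$U_0=L\circ R,\qquad U_1=R\circ L,\qquad\lambda=\ell m,\qquad\sigma=(1-\ell)(1-m).$$
Both $U_j$ have slope $\lambda$, and $U_1-U_0=\sigma$. Let $t_0$ be the fixed point of $U_0$ and set $y(t)=(t-t_0)/\sigma$. Then $y(U_jt)=\lambda y(t)+j$. For a binary word $\omega=(\omega_0,\dots,\omega_{J-1})$ and $U_\omega=U_{\omega_0}\circ\dots\circ U_{\omega_{J-1}}$, it follows that

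$$y(U_\omega t)=P_\omega(\lambda)+\lambda^Jy(t),\qquad P_\omega(x):=\sum_j\omega_jx^j.\tag{S1}$$

Suppose $\lambda\ge1/2$ and let $I=[0,1/(1-\lambda)]$. Since $\lambda^j\le\sum_{i>j}\lambda^i$, greedy choice of digits writes every point of $I$ as $P_\omega(\lambda)$ for an infinite word.

The fixed point of $U_0\circ U_1$ has $y=\lambda/(1-\lambda^2)$, which is at least $1/2$ from both ends of $I$. Hence

$$U_*:=(U_0\circ U_1)^q\quad\text{satisfies}\quad y(U_*[0,1])\subseteq I\quad\text{whenever }\lambda^{2q}\le\sigma/2.\tag{S2}$$

### S1.2 Proof of Theorem 1

Because the links are strictly increasing, for all $g$ and all $\theta,\tilde\theta\in\mathcal S$,

$$\theta\cdot c_g\le\tilde\theta\cdot c_g\iff\psi(\theta)\cdot c_g'\le\psi(\tilde\theta)\cdot c'_g.\tag{S3}$$

**Vertices.** In an admissible model, the vertices are exactly the states that uniquely maximize some gene. So $K'=K$, and after relabeling $\psi(e_k)=e_k$. By (S3), the entries of $c_g$ and $c'_g$ are ordered alike.

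**Edges.** Let $ab$ be an edge of $\mathcal G$ and let $g^*$ be a row as in (R2), with $c_{g^*a}\le c_{g^*b}$, say. For $t<1$ near $1$, the state $\theta'=\psi(x_{ab}(t))$ differs from $e_b$ and satisfies $\theta'_b>0$ and $\theta'\cdot c'_{g^*}\le c'_{g^*b}$. This forces $\theta'_a>0$, so $ab$ is an edge of $\mathcal G'$. The same argument applies to $\psi^{-1}$, and hence $\mathcal G'=\mathcal G$.

Take also a row $g$ as in (R1). Each level set of $\theta\cdot c_g$ in $\mathcal S$ contains exactly one point of the segment $ab$. That point uniquely minimizes $\theta\cdot c_{g^*}$ on the level set, because replacing any $e_k$, $k\notin\{a,b\}$, by the segment point at the same level strictly lowers gene $g^*$. This description of the segment holds in both models and is preserved by (S3). Therefore
$$\psi(x_{ab}(t))=x_{ab}(\psi_{ab}(t))$$
for an increasing homeomorphism $\psi_{ab}$ of $[0,1]$.

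If $ab$ and $ak$ are edges and a row with $c_{gb}>c_{ga}$ has $r_g\in(0,1)$, then (3) and (S3) give

$$\psi_{ab}(r_gt)=r'_g\,\psi_{ak}(t),\qquad r'_g\in(0,1).\tag{S4}$$

**Part (a).** Let $ab$ be a central edge and $H=\psi_{ab}$. Apply (S4) with rows from (R3), once in each direction between $ab$ and another edge at $a$. Do the same at $b$. This gives maps $L,R$ as in Section S1.1 with $\ell,m>0.81$, and maps $L',R'$ of the same form, such that
$$H\circ L=L'\circ H,\qquad H\circ R=R'\circ H.$$
In particular $\lambda>1/2$. Letting $J\to\infty$ in (S1) shows that, for every infinite word, $H$ sends the point with $y=P_\omega(\lambda)$ to the point with $y'=P_\omega(\lambda')$.

Since $1/\lambda\in I$, there is an expansion $1=\sum_{j\ge1}\omega_j\lambda^j$. The word $(1,0,0,\dots)$ represents the same point, so also $1=\sum_{j\ge1}\omega_j\lambda'^j$. This series is strictly increasing in its base, whence $\lambda'=\lambda$. Thus $H$ is affine on $y^{-1}(I)$. By (S2) and $H\circ U_*=U'_*\circ H$, it is affine on $[0,1]$, and so it is the identity.

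For a row as in (R1), let $\gamma_g=(c_g-c_{ga}\mathbf 1)/(c_{gb}-c_{ga})$, and define $\gamma'_g$ likewise. Any $\theta\in\mathcal S$ has the same level as $x_{ab}(\theta\cdot\gamma_g)$, so (S3) gives $\psi(\theta)\cdot\gamma'_g=\theta\cdot\gamma_g$. Taking vertices shows $\gamma'_g=\gamma_g$. Then $\psi(\theta)-\theta$ is orthogonal to all these rows and to $\mathbf 1$, and it vanishes by (R1).

**Part (b).** For a star, $\mathcal S$ is the union of the edges. Let $\varphi(u)=\operatorname{sign}(u)|u|^\alpha$ and set

$$c'_{gk}=c_{ga}+\varphi(c_{gk}-c_{ga}),\qquad f'_g(u)=f_g\big(c_{ga}+\varphi^{-1}(u-c_{ga})\big).\tag{S5}$$

Since $\varphi$ is multiplicative, $\mu'(x_{ak}(t^\alpha))=\mu(x_{ak}(t))$. The new model is admissible and equivalent.

Conversely, fix edges $ab$ and $ak$. By (R1), there are two rows $g_1,g_2$ with $a$ lowest and $b$ highest, and a row with $a$ lowest and $k$ highest. Composing the corresponding relations (S4) gives
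$$\psi_{ab}(\ell_jt)=\ell'_j\psi_{ab}(t),\qquad j=1,2.$$
For almost every $C$, the ratio $\log\ell_1/\log\ell_2$ is irrational. Both quotients $\log\ell'_j/\log\ell_j$ equal $\alpha:=\lim_{t\to0}\log\psi_{ab}(t)/\log t$. The continuous function $\log\psi_{ab}(e^{-u})+\alpha u$ on $[0,\infty)$ thus has two incommensurable periods, and is constant. So $\psi_{ab}(t)=t^\alpha$, and (S4) transfers this to every edge.

**Part (c).** Given an increasing homeomorphism $H$, keep $C$ and define the new links by $f'_g(x_{12}(H(t))\cdot c_g)=\mu_g(x_{12}(t))$. They are continuous and strictly increasing. □

## S2 Details of LADLE and proof of Theorem 2

### S2.1 Conventions

The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants depending only on $(K,B,\kappa)$, and $B_0,B_1,\dots$ are sufficiently large such constants. The symbol $o(1)$ refers to $\delta\to0$. Put $\Lambda=\log(np)$, so that $\min(n,p)=\Lambda/\delta^2$ and $\Lambda\to\infty$.

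Split the genes into three nearly equal *folds*. Split the cells into disjoint *batches*. Batches 0 and 1 each contain $\lfloor n/4\rfloor$ cells. The remaining $O(\log(1/\delta))$ batches have sizes, given below, that depend only on $(n,p,K,B,\kappa)$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For $N$ i.i.d. points and a class of sets of VC dimension $V$, with probability at least $1-u$, every set with probability $P$ has empirical frequency at least
$$P-2\sqrt{P\,\{V\log(2N+1)+\log(4/u)\}/N}.$$
Consequently, outside an event of probability $1/(2np)$:

**(D)** In each fold or batch of size $N$, every polytope with $O(1)$ facets and probability $P\ge B_0\Lambda/N$ contains at least $NP/2$ of the rows $c_g$, or of the memberships $\theta_i$, respectively.

Condition on $\Theta$ and $C$ satisfying (D). All claims below about the existence or number of genes and cells follow from (D), (A1) and (A2).

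By Hoeffding's inequality, a sum of entries of $X$, with weights $w_{ig}$ chosen independently of those entries, is within $O\big(\sqrt{\Lambda\sum w_{ig}^2}\big)$ of its mean. We use $(np)^{O(1)}$ such sums. The constant can be chosen so that all these bounds hold outside an event of probability $1/(2np)$.

By (A3), each $c_g$ has range at most $B$, so $\mu_g$ is $B^2$-Lipschitz. For every $k$, a constant fraction of each fold has $\|c_g-e_k\|_\infty\le1/(2K)$. Choosing $k$ with $|\theta_k-\tilde\theta_k|\ge|\theta-\tilde\theta|/K$ gives, in each fold,

$$\operatorname{mean}_g\big(\mu_g(\theta)-\mu_g(\tilde\theta)\big)^2\asymp|\theta-\tilde\theta|^2.\tag{S6}$$

### S2.2 Find pure cells

**Lemma S1.** *From batch 0 one can compute $K$, and numbers $\hat m_{gk}=\mu_g(e_k)+o(1)$, uniformly over genes in folds 2 and 3.*

*Proof.* Let $\rho=1/\log(1/\delta)$. Let $\hat A_{il}$ be the mean of $X_{ig}X_{lg}$ over fold 1. For $i\ne l$, it is within $O(\delta)$ of $A_{il}=\operatorname{mean}_g\mu_g(\theta_i)\mu_g(\theta_l)$. Define
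$$N_i=\Big\{j:\max_{l\notin\{i,j\}}|\hat A_{il}-\hat A_{jl}|\le\rho\Big\}.$$
Call $i$ *dense* if $|N_i|\ge n\rho^2$. For dense $i$ and $g$ in folds 2 and 3, let $\hat m_g(i)=\operatorname{mean}_{j\in N_i}X_{jg}$.

Say a cell is *twinned* if three other cells of the batch lie within $\rho$ of it. Partitioning the simplex into sets of diameter $\rho$ shows that only $O(\rho^{-K})$ cells are not twinned. For twinned $j,j'\in N_i$, choose respective twins $l,l'\notin\{i,j,j'\}$. Then
$$\operatorname{mean}_g\big(\mu_g(\theta_j)-\mu_g(\theta_{j'})\big)^2=(A_{jl}-A_{j'l})-(A_{jl'}-A_{j'l'})+O(\rho)=O(\rho).$$
By (S6), $|\theta_j-\theta_{j'}|=O(\sqrt\rho)$. The noise in $\hat m_g(i)$ is $O(\delta/\rho)$, and cells that are not twinned contribute $O(\rho^{-K-2}/n)$. Hence, for every dense $i$, there is a $\theta_i^*\in\Delta_K$ with
$$\|\hat m(i)-\mu(\theta_i^*)\|_\infty=O(\sqrt\rho).$$
If $i$ is twinned, we can take $\theta_i^*=\theta_i$. Each vertex has a cell within $\rho^2$ of it, and any such cell is twinned and dense.

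Declare a dense cell $i$ *pure* if, for some gene $g$ and all dense $j$,
$$\hat m_g(i)-\hat m_g(j)\ge\rho^{1/8}\|\hat m(i)-\hat m(j)\|_\infty-\rho^{1/4}.$$
A cell within $\rho^2$ of $e_k$ passes, because a gene with $\|c_g-e_k\|_\infty\le1/4$ satisfies $\mu_g(e_k)-\mu_g(\theta)\gtrsim|e_k-\theta|$.

Conversely, suppose $i$ passes with gene $g$. Take $j$ within $\rho^2$ of a vertex maximizing that gene. The left side is then at most $O(\sqrt\rho)$, so $\|\hat m(i)-\hat m(j)\|_\infty=O(\rho^{1/8})$.

The profiles declared pure thus form $K$ groups of diameter $O(\rho^{1/8})$, at mutual distances $\gtrsim1$. Single linkage at threshold $\rho^{1/16}$ finds these groups, and we take one profile from each. □

### S2.3 Order the cells

Fix a small constant $\eta$. Let $M_k$ consist of the fold-2 genes satisfying, for all $l,l'\ne k$,
$$\hat m_{gk}-\hat m_{gl}\ge1/(4B),\qquad|\hat m_{gl}-\hat m_{gl'}|\le\eta.$$
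It contains all genes of that fold with $c_g$ close enough to $e_k$, so $|M_k|\gtrsim p$. Define
$$\Phi_k(\theta)=\operatorname{mean}_{g\in M_k}\mu_g(\theta),\qquad z_{ik}=\operatorname{mean}_{g\in M_k}X_{ig}.$$
For cells outside batch 0, $z_i=\Phi(\theta_i)+O(\delta)$.

For $g\in M_k$, the entries of $c_g$ other than the $k$th agree to within $O(\eta)$, and the $k$th exceeds them by a constant. So, for $v=\theta-\tilde\theta$,

$$\Phi_k(\theta)-\Phi_k(\tilde\theta)=w\,v_k+O(\eta|v|)\quad\text{for some }w\asymp1,\tag{S7}$$

with constants independent of $\eta$. For small enough $\eta$, this implies:

1. $|\Phi(\theta)-\Phi(\tilde\theta)|\asymp|\theta-\tilde\theta|$.
2. $\Phi_a(e_a)-\Phi_a(\theta)\gtrsim|e_a-\theta|$.
3. The function $t\mapsto\Phi_b(x_{ab}(t))$ is increasing, with slopes $\asymp1$.
4. For $x$ on the segment $ab$ and $\Phi_\perp=\sum_{k\notin\{a,b\}}\Phi_k$,
$$|\theta-x|\lesssim|\Phi_b(\theta)-\Phi_b(x)|+\big(\Phi_\perp(\theta)-\Phi_\perp(x)\big)_+.$$

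For property 4, note that $v=\theta-x$ has $v_k\ge0$ for $k\notin\{a,b\}$, and that $|v|\le2|v_b|+2\sum_{k\notin\{a,b\}}v_k$.

**The graph.** Let $z^{(a)}$ be the vector $z_i$ in batch 1 with the largest $a$th coordinate. By property 2, $z^{(a)}=\Phi(e_a)+O(\delta)$. Consider the maximum over batch 1 of
$$\min\{z_{ia}-z^{(b)}_a,\ z_{ib}-z^{(a)}_b\}.$$
By (S7), it is at most $O(\eta)+o(1)$ for a non-edge. For an edge, a cell near the midpoint makes it at least a constant independent of $\eta$. Thresholding therefore recovers $\mathcal G$.

**Pseudotime.** For one orientation of each edge, define $\tau_{ab}$ by
$$\Phi_b\big(x_{ab}(\tau_{ab}(s))\big)=(1-s)\Phi_b(e_a)+s\Phi_b(e_b).$$
For the other orientation, put $\tau_{ba}(s)=1-\tau_{ab}(1-s)$. These are increasing bijections of $[0,1]$ with slopes $\asymp1$.

Given $s$, take the batch-1 cells whose $z_{ib}$ is within $B_1\delta$ of $(1-s)z_b^{(a)}+sz_b^{(b)}$. The one minimizing $\sum_{k\notin\{a,b\}}z_{ik}$ is the *anchor* of $s$. Some candidate lies within $\delta$ of $x=x_{ab}(\tau_{ab}(s))$. By property 4, the anchor therefore lies within $O(\delta)$ of $x$.

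**Windows.** For $\delta\le h=o(1)$, an *$h$-batch* is an unused batch of $N=\lceil\Lambda/h^2\rceil$ cells. Let $\Gamma_h$ be the uniform grid on $[0,1]$ with $\lceil1/h\rceil$ intervals. The *window* of $s$ consists of the cells in the batch whose $z_i$ is within $B_2h$ of the anchor's. It contains $\gtrsim Nh$ cells, all within $O(h)$ of $x$.

For $g$ in fold 3, let $Y_g(ab,s)$ be the mean of $X_{ig}$ over this window, and write $E_g(s)=Y_g(ab,s)-\mu_g(x)$. The windows do not depend on the fold-3 entries of the batch. For gene sets and pseudotimes chosen before reading those entries, we have three bounds.

- **(W1)** $E_g(s)=O(\sqrt h)$ for each gene.
- **(W2)** $\operatorname{mean}_{g\in G}E_g(s)=O(h)$ if $|G|\ge1/h$.
- **(W3)** $h\sum_jE_g(s_j)=O(h)$ for each gene, if every interval of length $h$ contains $O(1)$ of the $s_j$.

In each case the bias is $O(h)$. The first two bounds average $\gtrsim Nh$ and $\gtrsim N$ entries, respectively. In the third, each cell lies in $O(1)$ windows and so has total weight $O(1/N)$.

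We use one $4\delta$-batch to compute *pilot curves* $Y_g(ab,\cdot)$ for all edges and all fold-3 genes, rounding $s$ to the grid. By (W1), their error is $O(\sqrt\delta)$.

### S2.4 Match adjacent edges

**Lemma S2.** *For distinct edges $ab$ and $ak$, one can compute from at most $n/(8K^3)$ unused cells a map $\hat T:[0,1]\to[0,1]$ such that, uniformly in $s$,*
$$\tau_{ab}(\hat T(s))=r\,\tau_{ak}(s)+O(\delta),$$
*for an unknown $r\ge0.9$ with $1-r\gtrsim1$.*

*Proof.* **The pool.** Consider fold-3 genes with $\hat m_{gb}-\hat m_{ga}\ge1/(4B)$. For these, $F_g(t):=\mu_g(x_{ab}(t))$ has slopes $\asymp1$. Up to $o(1)$, the observed ratio
$$q_g=\frac{\hat m_{gb}-\hat m_{gk}}{\hat m_{gb}-\hat m_{ga}}$$
is within a factor $B^2$ of $1-r_g$.

Let $\beta=1/(20B^4)$, and let the *pool* be those genes with $q_g\in[\beta^4,\beta]$. They satisfy $r_g\ge0.9$, $1-r_g\gtrsim1$, and $\mu_g(x_{ak}(t))=F_g(r_gt)$.

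Choose $g_0$ in the pool with $q_{g_0}\in[\beta^3,\beta^2]$. Genes with $1-r_g$ near $\beta^{5/2}$ show that one exists. The pool contains every fold-3 gene with $c_{gb}-c_{ga}\ge1/2$ and $r_g=r_{g_0}+o(1)$. By (D), every interval of length $w\ge\delta$ lying within $o(1)$ of $r_{g_0}$ contains the ratios of $\gtrsim pw$ pool genes.

**Scoring a group.** A subset $G$ of the pool is a *$w$-group* if its smallest and largest ratios satisfy $r_+-r_-\le w$. Let $h=\epsilon w$, for a small constant $\epsilon$ chosen below, and suppose $|G|\ge1/h$. With $\bar F=\operatorname{mean}_{G}F_g$, define
$$T(t)=\bar F^{-1}\big(\operatorname{mean}_{G}F_g(r_gt)\big).$$
This function has slopes $\asymp1$, and monotonicity of the links gives $r_-t\le T(t)\le r_+t$.

On an $h$-batch, for $s\in\Gamma_h$, let $\hat T(s)$ be the $s'\in\Gamma_h$ minimizing
$$\big|\operatorname{mean}_GY_g(ab,s')-\operatorname{mean}_GY_g(ak,s)\big|.$$
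By (W2),

$$\tau_{ab}(\hat T(s))=T(\tau_{ak}(s))+O(h).\tag{S8}$$

On a second $h$-batch, compute for every pool gene the score
$$\hat D_g=\operatorname{mean}_{s\in\Gamma_h}\big[Y_g(ak,s)-Y_g(ab,\hat T(s))\big].$$
By (S8), the points $\hat T(s)$ satisfy the spacing condition of (W3). Hence
$$\hat D_g=D_g+O(h),\qquad D_g:=\operatorname{mean}_{t\in\tau_{ak}(\Gamma_h)}\big[F_g(r_gt)-F_g(T(t))\big].$$
The constants so far do not depend on $\epsilon$. The mean of $t$ over this grid is $\asymp1$, so

$$D_g=u_g(r_g-r_-)+O(w)\quad\text{for some }u_g\asymp1.\tag{S9}$$

We use the scores in two ways.

**Widening.** Replace $G$ by all pool genes with $|\hat D_g|\le B_3w$. By (S9), this set contains every pool gene with $|r_g-r_-|\le w$, and each of its members has $|r_g-r_-|=O(w)$. It is thus a $B_4w$-group. It has size $\gtrsim pw$, provided $r_-=r_{g_0}+o(1)$.

**Narrowing.** Suppose $g,g'\in G$ have $r_g-r_{g'}\ge(1-\epsilon)w$. Then $r_g\ge r_+-\epsilon w$ and $r_{g'}\le r_-+\epsilon w$. Let $u\asymp1$ be a lower bound for the slopes of the $F_g$. We have
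$$D_g\ge u\operatorname{mean}_t\big(r_+t-T(t)\big)-O(\epsilon w),$$
$$-D_{g'}\ge u\operatorname{mean}_t\big(T(t)-r_-t\big)-O(\epsilon w).$$
The unknown $T$ cancels on adding, which gives
$$\hat D_g-\hat D_{g'}\ge u(1-\epsilon)w\operatorname{mean}_t(t)-O(\epsilon w).$$
Fix $\epsilon$ small enough that the right side exceeds $\epsilon w$. By (S9), all scores in $G$ are $O(w)$. Keep the members of $G$ whose scores lie in the most populated interval of length $\epsilon w$. They form a $(1-\epsilon)w$-group of size $\gtrsim|G|$.

**Iteration.** A round consists of one widening followed by $j_0$ narrowings, where $j_0$ is the smallest integer with $B_4(1-\epsilon)^{j_0}\le1/2$. Scores are recomputed on new batches each time. A round turns a $w$-group into a $(w/2)$-group of size $\gtrsim pw$, and moves the ratios by $O(w)$.

Start with $G=\{g_0\}$ and $w=\delta^{1/3}$. For this first scoring only, obtain (S8) from the pilot curves, whose error is smaller than $h$. Stop when $w\le B_5\delta$.

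The total movement of the ratios is $O(\delta^{1/3})$, as widening requires. All later groups have at least $1/h$ members, since $pw^2\gtrsim\Lambda\to\infty$. The batch sizes grow geometrically and total $O(\Lambda/(B_5\delta)^2)$. For large $B_5$, this is at most $n/(8K^3)$, and $h\ge\delta$ throughout.

Finally, apply (S8) to the last group, for which $T(t)=r_-t+O(\delta)$. Extend $\hat T$ to $[0,1]$ by rounding to the grid. □

### S2.5 Calibrate the edges

**Lemma S3.** *If $\mathcal G$ is rigid, one can compute $\hat\tau_{ab}(s)=\tau_{ab}(s)+O(\delta)$ on every edge, uniformly in $s$.*

*Proof.* Let $ab$ be central and write $\tau=\tau_{ab}$. Compose the maps from Lemma S2 out to a neighboring edge and back, at each endpoint. This gives computable maps $\hat L,\hat R$ with
$$\tau\circ\hat L=L\circ\tau+O(\delta),\qquad\tau\circ\hat R=R\circ\tau+O(\delta).$$
Here $L,R$ are as in Section S1.1, with $\lambda>1/2$, $1-\lambda\gtrsim1$ and $\sigma\gtrsim1$.

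Use words of length $J\asymp\log(1/\delta)$, with $\lambda^J\le\delta$. Let $s_\omega=\hat U_\omega(0)$, where a hat denotes the corresponding composition of $\hat L$ and $\hat R$. Errors are damped geometrically under composition, so (S1) gives

$$y(\tau(s_\omega))=P_\omega(\lambda)+O(\delta).\tag{S10}$$

**Greedy digits.** Take a target pseudotime $s$ and a starting index $j_1\in\{0,1\}$. Begin with the zero word. For $j=j_1,\dots,J-1$, set $\omega_j=1$ if the resulting word has $s_\omega\le s$.

Suppose $y(\tau(s))=y^*+O(\delta)$, where $0\le y^*\le\lambda^{j_1}/(1-\lambda)$. We claim that the final word satisfies
$$P_\omega(\lambda)=y^*+O(\delta).$$
The upper bound follows from (S10) at the last accepted digit, and is trivial if there is none. For the lower bound, let $j$ be the last rejected digit. Then
$$y^*\le\sum_{i<j}\omega_i\lambda^i+\lambda^j+O(\delta).$$
All later digits equal one and contribute $\lambda^{j+1}/(1-\lambda)-O(\delta)\ge\lambda^j-O(\delta)$. If no digit is rejected, the assumed upper bound on $y^*$ suffices. This proves the claim.

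**The base.** Apply the claim with $s=s_{(1,0,\dots,0)}$, $y^*=1$ and $j_1=1$. The resulting word has $P_\omega(\lambda)=1+O(\delta)$. It has $\omega_1=1$, because $1-\lambda\gtrsim1$. Thus $P_\omega(0)=0$ and $P'_\omega\ge1$ on $[0,1]$. The unique root $\hat\lambda\in(0,1]$ of $P_\omega=1$ is therefore $\lambda+O(\delta)$, and bisection finds it to within $\delta$.

**Positions.** Choose a constant $q$ for which (S2) holds. For any $s$, expand the target $\hat U_*(s)$ with $j_1=0$, and put $\hat y(s)=P_\omega(\hat\lambda)$. The polynomials $P_\omega$ are uniformly Lipschitz near $\lambda$, so
$$\hat y(s)=y(U_*\tau(s))+O(\delta).$$
The main term is affine in $\tau(s)$, with slope $\lambda^{2q}/\sigma\asymp1$. Hence
$$\hat\tau_{ab}(s):=\frac{\hat y(s)-\hat y(0)}{\hat y(1)-\hat y(0)}=\tau(s)+O(\delta).$$

Once any edge $ab$ is calibrated, Lemma S2 calibrates an adjacent edge $ak$ by $\hat\tau_{ak}(s)=\hat\tau_{ab}(\hat T(s))/\hat\tau_{ab}(\hat T(1))$. Since $\mathcal G$ is connected, $O(1)$ such transfers reach all edges. □

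**Lemma S4.** *If $\mathcal G$ is a star, one can compute $\hat\tau_{ab}(s)=\tau_{ab}(s)+O(1/\log(1/\delta))$ on every edge, uniformly in $s$.*

*Proof.* Let $a$ be the hub, let $ab$ and $ak$ be distinct edges, and let $t=\tau_{ab}(s_0)$ be the value sought. Choose a fold-3 gene with $\hat m_{gb}-\hat m_{ga}\ge1/(4B)$ whose pilot curves satisfy
$$|Y_g(ak,1)-Y_g(ab,s_0)|\le B_6\sqrt\delta.$$
One exists by (D), and any such gene has $r_g=t+O(\sqrt\delta)$. Matching its two pilot curves gives a map from $ak$ to $ab$ that multiplies true positions by $t$, up to $O(\sqrt\delta)$. The same construction, with the edges exchanged and $s_0=1$, gives a map from $ab$ to $ak$ that preserves true positions to the same accuracy. Their composition $\hat L$ satisfies
$$\tau_{ab}(\hat L(s))=t\,\tau_{ab}(s)+O(\sqrt\delta).$$

Put $u=\delta^{1/8}$. Iterate $\hat L$ from $s=1$ until the pseudotime is at most $u$, with a cap of $\lceil\delta^{-1/4}\rceil$ steps. If $N$ steps are taken, output $\hat t=u^{1/N}$.

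The accumulated error is $O(\delta^{1/4})=o(u)$, and $\tau_{ab}(s)\asymp s$. So $t^{N-1}\gtrsim u$. If the cap is reached, both $t$ and $\hat t$ are $1-O(\delta^{1/4}\log(1/\delta))$, which suffices.

Otherwise we also have $t^N\lesssim u$. Write $W=\log(1/u)$ and $w=\log(1/t)$, and distinguish two cases.

- If $w\le\sqrt W$, then $|Nw-W|\le w+O(1)$. Hence $|W/N-w|\lesssim w(1+w)/W=O(1)$, and $|\hat t-t|\lesssim e^{-w}w(1+w)/W\lesssim1/W$.
- If $w>\sqrt W$, then $N\le2\sqrt W$. Both $t$ and $\hat t$ are at most $e^{-\sqrt W/2}\lesssim1/W$. □

### S2.6 Estimate memberships

**Lemma S5.** *Suppose every edge is calibrated to within $O(\zeta)$, where $\delta\le\zeta=o(1)$. Using two $8\zeta$-batches, one can compute $\hat\theta_i=\theta_i+O(\zeta)$ for every cell outside batch 0.*

*Proof.* For $t\in[0,1]$, write $Y_g[jk,t]$ for $Y_g(jk,s)$, where $s\in\Gamma_\delta$ makes $\hat\tau_{jk}(s)$ nearest to $t$. The cells in this window lie within $O(\zeta)$ of $x_{jk}(t)$.

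Fix an edge $ab$. Let $\mathcal H$ be the fold-3 genes whose values $\hat m_{gk}$ are pairwise at least $1/(4BK)$ apart, with $a$ lowest and $b$ highest. For these genes,
$$\mu_g(\theta)=F_g(\theta\cdot\gamma_g),\qquad\gamma_g=\frac{c_g-c_{ga}\mathbf 1}{c_{gb}-c_{ga}}\in[0,1]^K,$$
where $F_g(t)=\mu_g(x_{ab}(t))$ has slopes $\asymp1$. The entries of $\gamma_g$ are separated by a known constant $\eta_1>0$.

The set $\mathcal H$ contains all fold-3 genes with $c_g$ in a fixed small cube. For each $v$, a constant fraction of that cube satisfies $|v\cdot c_g|\gtrsim|v|$. So (D) gives $|\mathcal H|\gtrsim p$ and

$$\operatorname{mean}_{\mathcal H}(v\cdot\gamma_g)^2\gtrsim|v|^2\quad\text{whenever }v\cdot\mathbf 1=0.\tag{S11}$$

**Centers.** Define
$$\Xi_g(u,u')=\int_0^1F_g\big((1-t)u+tu'\big)\,dt.$$
This function is Lipschitz, and it increases with slope $\asymp1$ in $u'$.

On the first batch, (W3) shows that Riemann sums estimate every integral $\int_0^uF_g$ to within $O(\zeta)$. Their difference quotients estimate $\Xi_g(u,u')$ to within $O(\zeta)$ whenever $|u-u'|\ge\eta_1/2$. Riemann sums along an edge $jk$ estimate, to the same accuracy,
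$$\int_0^1\mu_g(x_{jk}(t))\,dt=\Xi_g(\gamma_{gj},\gamma_{gk}).$$

Set $\hat\gamma_{ga}=0$ and traverse a spanning tree from $a$. At an edge $jk$ with $\hat\gamma_{gj}$ known, consider the points $u'\in\Gamma_\zeta$ at least $\eta_1/2$ from $\hat\gamma_{gj}$. Let $\hat\gamma_{gk}$ be the one whose estimated $\Xi_g(\hat\gamma_{gj},u')$ best matches the estimated edge integral. By induction, $\hat\gamma_g=\gamma_g+O(\zeta)$.

**Cells.** On the second batch, for $\theta$ in a $\zeta$-grid of $\Delta_K$, define
$$\hat V_i(\theta)=\operatorname{mean}_{g\in\mathcal H}\hat\gamma_g\big(Y_g[ab,\theta\cdot\hat\gamma_g]-X_{ig}\big).$$
The $\hat\gamma_g$ were fixed before the fold-3 entries of this batch were read, so the noise from the $Y_g$ terms is $O(\delta)$. In the terms containing $X_{ig}$, replacing $\hat\gamma_g$ by $\gamma_g$ costs $O(\zeta)$. The remaining noise is $O(\delta)$, because $\mathcal H$ depends only on batch 0. Thus, uniformly over $i$ and the grid,
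$$\hat V_i(\theta)=V_i(\theta)+O(\zeta),\qquad V_i(\theta):=\operatorname{mean}_{\mathcal H}\gamma_g\big(F_g(\theta\cdot\gamma_g)-F_g(\theta_i\cdot\gamma_g)\big).$$

We have $\|V_i(\theta)\|_2\lesssim\|\theta-\theta_i\|_2$, and (S11) gives $V_i(\theta)\cdot(\theta-\theta_i)\gtrsim\|\theta-\theta_i\|_2^2$. A small constant step in the direction $-V_i$, followed by projection onto $\Delta_K$, therefore shrinks the Euclidean distance to $\theta_i$ by a constant factor. Using $\hat V_i$ and rounding to the grid adds $O(\zeta)$ per step. After $O(\log(1/\delta))$ steps, the error is $O(\zeta)$. □

*Proof of Theorem 2.* Lemma S1 and Section S2.3 recover $K$ and $\mathcal G$. Apply Lemma S5 with $\zeta=\delta$ after Lemma S3, or with $\zeta=1/\log(1/\delta)$ after Lemma S4. The batches other than 0 and 1 use fewer than $n/2$ cells in total.

To estimate the cells of batch 0, repeat the procedure with batches 0 and 1 exchanged, and align the labels using the profiles $\hat m_{gk}$. Every step takes time polynomial in $n$ and $p$. The failure probability was bounded in Section S2.1. □

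## S3 Proof of Theorem 3

All constructions use Bernoulli observations and start from the link $f(u)=(u+2)/5$. In the baseline design, each cell picks an edge uniformly and a uniform position $t_i$ on it. This design satisfies (A1) with constant $1/K^2$. Reparametrizing the edges by an increasing bijection with slopes in $[1/2,2]$ preserves (A1) with constant $1/(2K^2)$.

**Part (a).** Draw the rows of $C$ uniformly from $[0,1]^K$, use the link $f$ for every gene, and reveal $C$. Let $1/\epsilon$ be an even integer. Cut each edge into intervals of length $\epsilon$, and pair each position $t$ in an odd-numbered interval with $t+\epsilon$.

Paired states are $2\epsilon$ apart, and the laws of their observations have Kullback–Leibler divergence at most $p\epsilon^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). So the best probability of locating one cell with error less than $\epsilon$ is at most $1-\frac14e^{-p\epsilon^2}$.

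Given $C$, the cells are independent and the posterior factorizes over them. A union bound over label permutations gives, for any estimator,
$$\mathbb P(\mathcal L<\epsilon)\le K!\,\big(1-\tfrac14e^{-p\epsilon^2}\big)^n.$$
Choose $\epsilon\asymp\min\{1,\sqrt{\log n/p}\}$ with $p\epsilon^2\le\frac12\log n$. The right side is at most $K!\,e^{-\sqrt n/4}$, which is at most $1/2$ for $n\ge n_0(K)$.

**Part (b).** Let $a$ be the hub, and measure positions from $a$. Put
$$u=(np)^{-2},\qquad\beta=\frac1{2\log(1/u)},\qquad\varphi(v)=v\max(|v|,u)^\beta.$$
Then $\varphi$ is an odd increasing bijection of $[-1,1]$ with slopes in $[1/2,2]$. For $t\in[0,1]$ and $|v|\le1$,

$$|\varphi(tv)-\varphi(t)\varphi(v)|\le u.\tag{S12}$$

Indeed, the two terms are equal if $|tv|\ge u$. Otherwise they have the same sign, and each has absolute value at most $|tv|$.

Let $\mathcal T$ be the map $c\mapsto c'$ in (S5) with this $\varphi$. It is a bijection of
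$$\{c:c_a\in[0,1],\ |c_k-c_a|\le1\text{ for all }k\}.$$
Let $\nu$ be the uniform law on $[0,1]^K$, and couple two models as follows.

- The first has rows $c_g\sim\frac12(\nu+\mathcal T^{-1}_{\#}\nu)$, positions $t_i$, and links $f$.
- The second has rows $\mathcal Tc_g$, positions $\varphi(t_i)$, and the links $f'_g$ of (S5).

Both row laws dominate $\nu/2$, and all slopes lie in $[1/10,2/5]$. So both models belong to $\mathcal P(\mathcal G,B,\kappa)$.

By (S12), corresponding Bernoulli means differ by at most $u$. The two data matrices can therefore be coupled to agree with probability at least $1-1/(np)$.

With probability $1-0.8^n$, some $t_i$ lies in $[1/5,2/5]$. The largest membership coordinate of that cell is $1-t_i$ in one model and $1-\varphi(t_i)$ in the other. These differ by $t_i(1-t_i^\beta)\gtrsim\beta$, and no permutation of labels removes the difference. By the triangle inequality, the two risks of any estimator sum to $\gtrsim\beta\asymp1/\log(np)$.

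**Part (c).** Take uniform rows and the link $f$, and apply the construction in the proof of Theorem 1(c) with $H(t)=t(1+t)/2$. Both models lie in the class, and their data can be coupled to agree always. For $t\in[1/5,2/5]$ we have $t-H(t)\ge0.08$. The last paragraph of part (b) now gives a constant lower bound. □
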